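\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}
\title[Regularization of Bayesian data assimilation]{On regularization of ill-posed Bayesian data assimilation and inverse problems in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the data error covariance $R$ on an infinite dimensional Hilbert space has no positive lower bound, Bayes' formula can be rescued by replacing $R$ with nearby covariances $R_n$ that have one. We give a necessary and sufficient condition on a strongly convergent sequence $R_n\to R$ for the resulting posteriors to converge to the true posterior for all priors and all observation operators. The covariances need not commute, and the data error may be cylindrical. If $R$ has no positive lower bound, then every sequence that converges in operator norm fails, and the priors on which $R+\varepsilon I$ fails are dense in total variation. Sequences that succeed always exist, but they stay away from $R$ in norm.
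\end{abstract}
\maketitle

\section{Introduction}

As observations with correlated errors become denser, the smallest eigenvalues of their error covariance tend to zero. The limit is a problem on a Hilbert space whose data error covariance $R$ has no positive lower bound. Kasanick\'y and Mandel \cite{KM} showed that this is where Bayes' formula breaks down. Its normalizing constant is positive for all data if $R$ has a positive lower bound, and, for a Gaussian prior whose covariance commutes with $R$, only then.

The posterior still exists as a conditional distribution, but the formula no longer computes it. The usual remedy is to solve a nearby well-posed problem. One adds $\varepsilon I$ to $R$, or raises its small eigenvalues to a threshold \cite{Tabeart}. Approximate Bayesian computation with a Gaussian kernel amounts to the first of these \cite{Wilkinson}. The remedy is justified only if the solutions of the well-posed problems approach the true posterior as the regularization is removed.

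The stability theory of Bayesian inverse problems does not decide this, because it concerns posteriors that have a density with respect to the prior \cite{Sprungk,Stuart}. For a Gaussian prior with covariance $P$, such a density requires that $R^{-1/2}PR^{-1/2}$ be trace class \cite{Agapiou}. The approximation theorem for Gaussian multiplicative chaos \cite{Shamov} reaches further, but it needs the law of the data to be absolutely continuous with respect to the law of the error. Both exclude the basic example $P=R$ of \cite{KM}. In the negative direction, averages over small balls in Hilbert space need not recover a function \cite{Preiss,LDT}; Remark~\ref{rem:balls} explains the relation.

Here we determine exactly which regularizations are justified. The prior and the observation operator are arbitrary. The data error is Gaussian, possibly cylindrical, with a bounded injective covariance $R$. It is approximated by any covariances $R_n$ that have positive lower bounds and converge to $R$ strongly. We call $\{R_n\}$ \emph{consistent} if the posteriors computed with $R_n$ converge in probability to the true posterior for every prior and every observation operator.

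If $R_n\ge R$, convergence is easy to prove when the data are perturbed to match $R_n$, and when the problem is linear and Gaussian (Theorems~\ref{thm:perturbed} and~\ref{thm:kf}). Our main results concern the data as observed and general priors:
\begin{enumerate}
\item Example~\ref{ex:bridge}: If the state and the data error are Brownian bridges, and the prior is given an arbitrarily small atom at zero, then the posterior computed with $R+\varepsilon I$ converges almost surely to that atom.

\item Theorem~\ref{thm:main}: The sequence $\{R_n\}$ is consistent if and only if the relative error $E_n=R_n^{-1/2}(R_n-R)R_n^{-1/2}$ tends to zero strongly and, for some $C$ and all large $n$, it is within Hilbert--Schmidt distance $C$ of an operator between $0$ and $CR_n$.

\item Corollary~\ref{cor:norm}: If $R$ has no positive lower bound, then no sequence with $\|R_n-R\|\to0$ is consistent. Nevertheless, every $R$ has a consistent sequence.

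\item Corollaries~\ref{cor:smooth} and~\ref{cor:dense}: If $R_n\ge R$, then convergence holds under a smoothness condition on the prior, which is sharp. Unless $\{R_n\}$ is consistent, convergence fails on a set of priors that is dense in total variation.
\end{enumerate}

Section~\ref{sec:notation} collects notation and standard facts. Section~\ref{sec:da} defines the regularized analysis and treats perturbed data, 3DVAR, and the Kalman filter. The main results are proved in Section~\ref{sec:bayes}.

\section{Notation}\label{sec:notation}

Let $\HH$ be a real separable Hilbert space of infinite dimension, with inner product $\ip uv$, norm $|u|$, and a fixed orthonormal basis $\{e_i\}$. All operators are bounded. The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. Inequalities between symmetric operators refer to their quadratic forms, and $S_\pm$ are the positive and negative parts of $S=S_+-S_-$. As in \cite{KM}, $S>0$ means that $S$ has a positive lower bound, that is, $S\ge\alpha I$ for some $\alpha>0$. The integral of $f$ with respect to a measure $\pi$ is written $\pi(f)$.

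We embed $\HH$ in $\mathbb{R}^{\mathbb N}$ by coordinates. For $z\in\mathbb{R}^{\mathbb N}$ and $u\in\HH$, put $\ip zu=\sum_i z_i\ip u{e_i}$ if the series converges, and $\ip zu=0$ otherwise. A weak Gaussian variable $W\sim\NN(0,S)$, where $S\geq0$, is a centered Gaussian sequence with $\EE W_iW_j=\ip{Se_i}{e_j}$. It is white noise if $S=I$, and it lies in $\HH$ a.s.\ if $S$ is trace class.

For each $u$, the series $\ip Wu$ converges in $L^2$ and a.s. Indeed, take an independent $W'\sim\NN(0,\|S\|I-S)$. Then $W$ is the average of $W+W'$ and $W-W'$, each of which is a multiple of white noise. Operators act by $(TW)_i=\ip W{T^*e_i}$. The usual linear identities hold a.s.\ for each fixed $u$, so by Fubini's theorem they may be used under an integral over $u$. See \cite{Bogachev} for the Cameron--Martin and Feldman--H\'ajek theorems.

If $\Delta$ is symmetric with eigenvalues $\delta_i\le1/2$ and $\|\Delta\|_2<\infty$, then the relative entropy satisfies
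\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(\NN(0,I-\Delta)\,\big|\,\NN(0,I)\bigr)=\frac12\sum_i\bigl(-\delta_i-\log(1-\delta_i)\bigr)\le\frac12\|\Delta\|_2^2 .
\end{equation}
For any probability measures, $\nu(A)\log(1/\nu'(A))\le\mathrm{KL}(\nu|\nu')+\log2$. So if $\mathrm{KL}(\nu_n|\nu_n')$ is bounded, then statistics that tend to zero in probability, or are bounded in probability, under $\nu_n'$ have the same property under $\nu_n$. We refer to this as \emph{contiguity}.

Finally, if $\pi$ and $\pi'\propto w\pi$ are probability measures and $|f|\le1$, then
\begin{equation}\label{eq:tv}
|\pi'(f)-\pi(f)|=\bigl|\pi((w-1)f)+\pi'(f)(1-\pi(w))\bigr|\le2\pi(|w-1|).
\end{equation}

\section{Data assimilation}\label{sec:da}

The state $X$ takes values in a Polish space $\mathcal X$ and has prior distribution $\mu$. The data are
\[
Y=h(X)+W,\qquad W\sim\NN(0,R),
\]
where $h:\mathcal X\to\HH$ is Borel, $W$ is independent of $X$, and $R\ge0$ is injective. We say that the whole state is observed if $\mathcal X=\HH$ and $h$ is the identity. The true posterior, or analysis, $\mu^a$ is the conditional distribution of $X$ given $Y$.

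\subsection{Regularized analysis}

Throughout, $R_n>0$ and $R_n\to R$ strongly. Consequently, $\sup_n\|R_n\|<\infty$ and $R_n^{1/2}\to R^{1/2}$ strongly. Put
\[
T_n=R_n^{-1/2},\qquad E_n=I-T_nRT_n,\qquad a_n=T_nh,\qquad Z_n=T_nY .
\]
Thus $Z_n$ is $a_n(X)$ plus independent noise with covariance $I-E_n$, and the regularized analysis treats this noise as white. For $z\in\mathbb R^{\mathbb N}$, let
\[
\pi_n^z(dx)=\frac1{c_n(z)}\exp\Bigl(\ip z{a_n(x)}-\frac12|a_n(x)|^2\Bigr)\mu(dx),
\]
provided that the normalizing constant $c_n(z)\in(0,\infty]$ is finite. The \emph{regularized posterior} is $\mu_n^a=\pi_n^{Z_n}$. If $Y\in\HH$, then it is always defined, and it is given by the formula studied in \cite{KM},
\[
\mu_n^a(dx)\propto\exp\Bigl(-\frac12\bigl|R_n^{-1/2}(Y-h(x))\bigr|^2\Bigr)\mu(dx).
\]

If $\widetilde Z_n$ is $a_n(X)$ plus independent white noise, then $c_n(\widetilde Z_n)<\infty$ a.s., and $\pi_n^{\widetilde Z_n}$ is the conditional distribution of $X$ given $\widetilde Z_n$. This is Bayes' theorem combined with the Cameron--Martin formula. Also, by the Cauchy--Schwarz inequality,
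\begin{equation}\label{eq:convex}
c_n(z)^2\le c_n(z+\zeta)\,c_n(z-\zeta).
\end{equation}
If $R_n\ge R$, we may take $z=Z_n$ and an independent $\zeta\sim\NN(0,E_n)$. So in that case $\mu_n^a$ is defined a.s., even for cylindrical data.

The sequence $\{R_n\}$ is \emph{consistent} if, for all $\mathcal X$, $\mu$, $h$, and all bounded Borel functions $f$,
\begin{equation}\label{eq:conv}
\mu_n^a(f)\to\mu^a(f)\quad\text{in probability}.
\end{equation}
It is part of \eqref{eq:conv} that $\mu_n^a$ is defined with probability tending to one.

\begin{lemma}\label{lem:U}
Let $U_n=T_nR^{1/2}$. If $R_n\ge R$ for all $n$, or if $U_n^*U_n\to I$ strongly, then $U_n\to I$ and $E_n\to0$ strongly.
\end{lemma}

\begin{proof}
In both cases, $\sup_n\|U_n\|<\infty$ and $\limsup_n|U_nu|\le|u|$ for all $u$. The identity $U_n^*R_n^{1/2}u=R^{1/2}u$ shows that $U_n^*\to I$ on the dense subspace $R^{1/2}\HH$, and hence strongly. So $U_n\to I$ weakly, and the norm inequality makes the convergence strong. Finally, $E_n=I-U_nU_n^*$.
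\end{proof}

\subsection{Perturbed data}

A perturbation whose covariance tends to zero strongly loses no information in the limit.

\begin{lemma}\label{lem:G}
Let $g$ be a $\sigma(Y)$-measurable random variable with $|g|\le1$, and let $\Lambda_n\ge0$ tend to zero strongly. There are Borel functions $G_n:\mathbb R^{\mathbb N}\to[-1,1]$ such that
\[
\EE|G_n(Z_n+\zeta_n)-g|\to0
\]
whenever $\zeta_n$ is a weak Gaussian variable independent of $(X,W)$ with covariance at most $\Lambda_n$.
\end{lemma}

\begin{proof}
Choose Lipschitz functions $g_m:\mathbb R^m\to[-1,1]$ with $g_m(Y_1,\dots,Y_m)\to g$ in $L^1$. The variable $\ip{Z_n+\zeta_n}{R_n^{1/2}e_i}$ differs from $Y_i$ by a centered Gaussian variable with variance at most $\ip{\Lambda_nR_n^{1/2}e_i}{R_n^{1/2}e_i}$, which tends to zero. Take
\[
G_n(z)=g_m\bigl(\ip z{R_n^{1/2}e_1},\dots,\ip z{R_n^{1/2}e_m}\bigr),
\]
with $m=m(n)\to\infty$ slowly enough.
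\end{proof}

Adding the missing noise to the data is the idea of noisy approximate Bayesian computation \cite{FP}. It works for every prior.

\begin{theorem}\label{thm:perturbed}
Let $R_n\ge R$, and let $\widetilde Y_n$ be $Y$ plus an independent $\NN(0,R_n-R)$ variable. Then $\pi_n^{T_n\widetilde Y_n}(f)\to\mu^a(f)$ in $L^2$ for every square integrable $f$ with real or Hilbert space values.
\end{theorem}

\begin{proof}
The noise in $T_n\widetilde Y_n$ is white. Hence $\pi_n^{T_n\widetilde Y_n}(f)=\EE[f(X)|\widetilde Y_n]=\EE[g|\widetilde Y_n]$, where $g=\mu^a(f)$. For bounded real $f$, Lemma~\ref{lem:U} allows us to use Lemma~\ref{lem:G} with $\Lambda_n=E_n$. So the $L^2$ distance from $g$ to the functions of $\widetilde Y_n$ tends to zero. The general case follows by linearity and density, since conditional expectations are contractions.
\end{proof}

\subsection{3DVAR and KF}

Suppose that the whole state is observed and $\mu=\NN(m,P)$ with $P$ trace class. Put $A=T_nPT_n$, $K=A(I+A)^{-1}$, and $b=T_nm$. Gaussian integration in an eigenbasis of $A$ gives
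\begin{equation}\label{eq:gauss}
\log c_n(z)=\frac12\log\det(I-K)+\frac12\ip{Kz}z+\ip z{(I-K)b}-\frac12\ip{(I-K)b}b .
\end{equation}
For weak data this holds a.s., with $\ip{Kz}z$ understood as the limit in probability of its finite truncations. The measure $\pi_n^z$ is Gaussian, and its covariance does not depend on $z$. The mean of $\mu_n^a$ is the Kalman filter analysis
\[
m+P(P+R_n)^{-1}(Y-m),
\]
which for $Y\in\HH$ is also the minimizer of the 3DVAR cost function. The true posterior is Gaussian as well, with a deterministic covariance \cite{Mandelbaum}.

\begin{theorem}\label{thm:kf}
If the whole state is observed, $\mu$ is Gaussian, and $R_n\ge R$, then the mean of $\mu_n^a$ converges to that of $\mu^a$ in $L^2$, and its covariance converges to that of $\mu^a$ in trace norm.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:perturbed}, $d_n=\EE[X|\widetilde Y_n]-\EE[X|Y]\to0$ in $L^2$. The analysis is affine in the data, so the two means differ by $\EE[d_n|Y]$. By orthogonality, the two covariances differ by the covariance of $d_n$, whose trace is $\EE|d_n|^2$.
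\end{proof}

\section{Bayesian approach}\label{sec:bayes}

Theorem~\ref{thm:kf} does not survive an arbitrarily small change of the prior.

\begin{example}\label{ex:bridge}
Let $Re_i=r_ie_i$ with $r_i=i^{-2}$, so that $W$ is a Brownian bridge up to scale. Observe the whole state, and let
\[
\mu=(1-t)\NN(0,R)+t\delta_0,\qquad 0<t<1 .
\]
Then $Y_i=(\theta r_i)^{1/2}\xi_i$, where $\xi$ is white noise, $\theta=1$ if $X=0$, and $\theta=2$ otherwise. By the law of large numbers, the data determine $\theta$. Hence $\mu^a=\NN(Y/2,R/2)$ a.s.\ on the event $X\ne0$.

Now regularize by $R+\varepsilon I$, and put $s_i=i\sqrt\varepsilon$. By \eqref{eq:gauss}, the regularized posterior odds of $X\neq0$ are $e^{\ell}(1-t)/t$, where
\[
\ell=\frac12\sum_i\Bigl(\frac{\theta\xi_i^2}{1+s_i^2}-\frac{\theta\xi_i^2}{2+s_i^2}-\log\frac{2+s_i^2}{1+s_i^2}\Bigr).
\]
If $\psi$ is bounded, decreasing, and integrable, the strong law and summation by parts give $\sqrt\varepsilon\sum_i\xi_i^2\psi(s_i)\to\int_0^\infty\psi$ a.s.\ as $\varepsilon\to0$. Therefore
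\[
\sqrt\varepsilon\,\ell\to\frac\pi2\Bigl(\frac\theta2\Bigl(1-\frac1{\sqrt2}\Bigr)-(\sqrt2-1)\Bigr)\quad\text{a.s.}
\]
The limit is negative for both values of $\theta$. So the regularized posterior converges a.s.\ to $\delta_0$ in total variation, although $X\neq0$ with probability $1-t$.
\end{example}

To obtain convergence, we need to remove the perturbation from Theorem~\ref{thm:perturbed}. The next theorem shows that two kinds of mismatch between $R_n$ and $R$ are harmless: excess variance that is small on most of the prior, and an error of either sign with bounded Hilbert--Schmidt norm.

\begin{theorem}\label{thm:suff}
Suppose that $E_n=\Gamma_n+\Delta_n$, where $\Gamma_n\ge0$, both $\Gamma_n$ and $\Delta_n$ tend to zero strongly, $\sup_n\|\Delta_n\|_2<\infty$, and
\begin{equation}\label{eq:small}
\ip{\Gamma_na_n(X)}{a_n(X)}\to0\quad\text{in probability}.
\end{equation}
Then $\mu_n^a$ is defined a.s., and \eqref{eq:conv} holds for every bounded Borel $f$.
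\end{theorem}

\begin{proof}
We often omit the index $n$. Let $D\ge1$ bound $\|\Delta\|_2$. Let $V$ be the span of the eigenvectors of $\Delta$ with eigenvalues greater than $1/2$, and let $\Pi$ be the orthogonal projection onto $V$. Then $k=\dim V\le4D^2$. Since $I-\Delta=TRT+\Gamma\ge0$, we have $0\le\Delta\Pi\le I$.

Take $\zeta\sim\NN(0,\Gamma)$ and $v\sim\NN(0,\Delta\Pi)$, independent of each other and of $(X,W)$. We use four versions of the data, each equal to $a(X)$ plus independent noise:
\[
\begin{array}{c|cccc}
\text{data}&\widetilde Z&Z''=Z+\zeta+v&Z'=Z+\zeta&Z\\ \hline
\text{noise covariance}&I&I-\Delta(I-\Pi)&I-\Delta&I-\Delta-\Gamma
\end{array}
\]
All these covariances are at most $I+\Delta_-$, and $\NN(0,I+\Delta_-)$ is equivalent to white noise. So \eqref{eq:convex} shows that $c_n$ is a.s.\ finite at all four.

Let $|f|\le1$ and $g=\mu^a(f)$. For use in Step 4, we allow functions $|f_n|\le1$ with $f_n\to f$ in $L^1(\mu)$. Let $G_n$ be given by Lemma~\ref{lem:G} with $\Lambda=\Gamma+\Delta_++\Delta_-$. This operator tends to zero strongly because $|\Delta_\pm u|\le|\Delta u|$.

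\emph{Step 1: $\pi^{Z''}(f_n)\to g$ in probability.}
Let $\psi_n(z)$ be the sign of $\pi^z(f_n)-G_n(z)$, and zero where this is undefined. For $s\ge0$, let $Z^s$ be $a(X)$ plus independent noise with covariance $I+s\Delta_-$. Put
\[
F_n(s)=\EE\bigl[(f_n(X)-G_n(Z^s))\,\psi_n(Z^s)\bigr].
\]
Bayes' theorem gives $F_n(0)=\EE|\pi^{\widetilde Z}(f_n)-G_n(\widetilde Z)|$.

For $1\le s\le2$, we can realize $Z^s$ as $Z$ plus an independent perturbation with covariance $\Gamma+\Delta_++(s-1)\Delta_-\le\Lambda$. Then $\EE[(f(X)-g)\psi_n(Z^s)]=0$, and so
\begin{equation}\label{eq:Fs}
|F_n(s)|\le\mu(|f_n-f|)+\EE|g-G_n(Z^s)|\to0,\qquad1\le s\le2 .
\end{equation}

We reach $s=0$ by analytic continuation. Let $\lambda_i$ be the eigenvalues of $\Delta_-$. In the corresponding coordinates $\xi_i$, the density of $\NN(0,I+s\Delta_-)$ with respect to white noise is the $L^1$ limit of
\[
\rho_m(s)=\prod_{i\le m}(1+s\lambda_i)^{-1/2}\exp\frac{s\lambda_i\xi_i^2}{2(1+s\lambda_i)} .
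\]
These products are holomorphic in the half-plane $\operatorname{Re}s>-1/(2D)$, where
\[
\EE|\rho_m(s)|=\prod_{i\le m}\Bigl(1+\frac{\lambda_i^2(\operatorname{Im}s)^2}{(1+\lambda_i\operatorname{Re}s)^2}\Bigr)^{1/4}\le e^{D^2(\operatorname{Im}s)^2}.
\]
By Vitali's theorem, $F_n$ extends holomorphically to this half-plane, with $|F_n(s)|\le2e^{D^2(\operatorname{Im}s)^2}$. By \eqref{eq:Fs} and Vitali's theorem again, $F_n(0)\to0$.

The relative entropy of the law of $Z''$ with respect to that of $\widetilde Z$ is at most $D^2/2$. This follows from \eqref{eq:kl}, since adding the independent variable $a(X)$ cannot increase relative entropy. By contiguity, $\pi^{Z''}(f_n)-G_n(Z'')\to0$ in probability. Also $G_n(Z'')\to g$, because $\Gamma+\Delta\Pi\le\Lambda$.

\emph{Step 2: the variables}
\[
M_n=\int\exp\bigl(|\Pi(a(x)-Z')|^2/4\bigr)\,\pi^{Z'}(dx)
\]
\emph{are bounded in probability.}
The noise components in $V$ and $V^\perp$ are independent. By \eqref{eq:kl} on $V^\perp$ and contiguity, we may assume in this step that the noise in $V^\perp$ is white. Let $\omega$ be the conditional distribution of $\alpha=\Pi a(X)$ given $(I-\Pi)Z'$. Bayes' theorem on $V^\perp$ gives
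\[
M_n=\frac{\int_V e^{-|\alpha+w-u|^2/4}\,\omega(du)}{\int_V e^{-|\alpha+w-u|^2/2}\,\omega(du)} .
\]
Here $w$ is the noise in $V$. It is independent of $(\alpha,\omega)$, and $\EE|w|^2\le k$.

We now use a covering argument from kernel regression \cite{DW,SS}. Partition $V$ into unit cubes $Q$. If $\alpha\in Q$ and $|w|\le L$, then the denominator is at least $e^{-(L+\sqrt k)^2/2}\omega(Q)$. The conditional probability that $\alpha\in Q$ is $\omega(Q)$. Therefore
\[
\EE\bigl[M_n1_{\{|w|\le L\}}\bigr]\le e^{(L+\sqrt k)^2/2}\,\sup_{u\in V}\sum_Q\ \sup_{\operatorname{dist}(z,Q)\le L}e^{-|z-u|^2/4}.
\]
The right-hand side is bounded in terms of $D$ and $L$ alone, and $\PP(|w|>L)\le4D^2/L^2$. This proves the claim.

\emph{Step 3: $\pi^{Z'}(f_n)\to g$ in probability.}
With $r=\Pi(a-Z')$, we have $\pi^{Z''}\propto e^{\ip vr}\pi^{Z'}$. If $|v|\le1$, then
\[
|e^{\ip vr}-1|\le|v|e^{2|r|}\le e^4|v|e^{|r|^2/4},
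\]
so \eqref{eq:tv} gives $|\pi^{Z''}(f_n)-\pi^{Z'}(f_n)|\le2e^4|v|M_n$.

Fix $0<\delta<1<L$. The vector $v$ has dimension at most $4D^2$ and covariance at most $I$. Hence the event $|v|\le\delta/(4e^4L)$ has probability at least some $p>0$ that does not depend on $n$. This event is independent of $(Z',g)$. Thus, by Step 1,
\[
p\,\PP\bigl(|\pi^{Z'}(f_n)-g|>\delta,\ M_n\le L\bigr)\le\PP\bigl(|\pi^{Z''}(f_n)-g|>\delta/2\bigr)\to0 .
\]
Step 2 allows us to let $L\to\infty$.

\emph{Step 4: $\pi^Z(f)\to g$ in probability.}
By \eqref{eq:small}, there are $\eta_n\to0$ such that the sets $N_n=\{x:\ip{\Gamma a(x)}{a(x)}>\eta_n\}$ satisfy $\mu(N_n)\to0$. Apply Step 3 to their indicators, with limit function zero. Since $\zeta$ is symmetric, we get
\[
p_\pm=\pi^{Z\pm\zeta}(N_n)\to0\quad\text{in probability}.
\]
We have $\pi^{Z\pm\zeta}\propto w_\pm\pi^Z$ with $w_\pm(x)=e^{\pm\ip\zeta{a(x)}}$. For $x\notin N_n$, the exponent has variance at most $\eta_n$. As $\zeta$ is independent of $Z$,
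\[
d_\pm=\int_{N_n^c}|w_\pm-1|\,d\pi^Z\to0\quad\text{in }L^1 .
\]
It follows that
\[
\int_{N_n}w_\pm\,d\pi^Z=\frac{p_\pm}{1-p_\pm}\int_{N_n^c}w_\pm\,d\pi^Z\le\frac{p_\pm(1+d_\pm)}{1-p_\pm}\to0
\]
in probability. Because $w_++w_-\ge2$, also $\pi^Z(N_n)\to0$. Altogether, $\pi^Z(|w_+-1|)\to0$ in probability. Now \eqref{eq:tv} and Step 3 complete the proof.
\end{proof}

\begin{corollary}\label{cor:smooth}
If $R_n\ge R$ and $(R_n-R)^{1/2}R_n^{-1}h(X)\to0$ in probability, then \eqref{eq:conv} holds for every bounded Borel $f$. This is always the case if $h(X)\in R^{1/2}\HH$ a.s.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:U} and Theorem~\ref{thm:suff} with $\Gamma_n=E_n$ and $\Delta_n=0$. If $h(x)=R^{1/2}u$, then $\ip{E_na_n(x)}{a_n(x)}=\ip{E_nU_nu}{U_nu}\to0$.
\end{proof}

For $R+\varepsilon I$, the condition reads $\varepsilon|(R+\varepsilon I)^{-1}h(X)|^2\to0$. It is sharp in the sense that boundedness of this quantity is not enough.

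\begin{example}\label{ex:sharp}
In Example~\ref{ex:bridge}, replace the Gaussian part of the prior by $\NN(0,P)$ with $Pe_i=i^{-3}e_i$. Put $w_i=(1+s_i^2)^{-1}$. For $X\sim\NN(0,P)$,
\[
\EE\,\varepsilon|(R+\varepsilon I)^{-1}X|^2=\sum_i\frac{w_i(1-w_i)}i\to\int_0^\infty\frac{s\,ds}{(1+s^2)^2}=\frac12 .
\]
The laws $\NN(0,P+R)$ and $\NN(0,R)$ are equivalent, so limits in probability may be computed with $Y=R^{1/2}\xi$. With $K_i=w_i/(i+w_i)$, formula \eqref{eq:gauss} gives
\[
2\ell=\sum_iK_iw_i(\xi_i^2-1)+\sum_i\bigl(K_i+\log(1-K_i)\bigr)-\sum_iK_i(1-w_i).
\]
Since $K_i\le1/(i+1)$, the first two sums converge in $L^2$ to their values at $w_i=1$, which give the true odds. The last sum tends to $1/2$. So the regularized odds converge to $e^{-1/4}$ times the true odds.
\end{example}

We come to the main result. When all priors are admitted, the two kinds of mismatch in Theorem~\ref{thm:suff} are the only harmless ones.

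\begin{theorem}\label{thm:main}
Let $R\ge0$ be injective, and let $R_n>0$ converge to $R$ strongly. The following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $\{R_n\}$ is consistent.
\item[(b)] The convergence \eqref{eq:conv} holds whenever the whole state is observed, $\mu$ is a countable mixture of possibly degenerate Gaussian measures, and $f$ is bounded and continuous.
\item[(c)] $E_n\to0$ strongly, and there is a constant $C$ such that, for all large $n$,
\begin{equation}\label{eq:star}
E_n=R_n^{1/2}B_nR_n^{1/2}+\Delta_n\quad\text{with}\quad0\le B_n\le CI,\quad\|\Delta_n\|_2\le C .
\end{equation}
\end{enumerate}
If $R_n\ge R$, then the first condition in \textup{(c)} holds automatically.
\end{theorem}

\begin{proof}
The last statement is part of Lemma~\ref{lem:U}, and (a) clearly implies (b).

\emph{Step 1: \textup{(c)} implies \textup{(a)}.}
We modify $B_n$ so that it tends to zero strongly. By the Weyl--von Neumann theorem \cite[Theorem X.2.1]{Kato}, $R^{1/2}$ is within Hilbert--Schmidt distance $1/2$ of an operator that is diagonal in some orthonormal basis. Let $Q_m$ be the orthogonal projection that removes the first $m$ vectors of this basis. Then $\|R^{1/2}Q_m-Q_mR^{1/2}\|_2\le1$.

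For fixed $m$, both $(R_n^{1/2}-R^{1/2})(I-Q_m)$ and $E_n(I-Q_m)$ tend to zero in Hilbert--Schmidt norm. So if $m=m(n)\to\infty$ slowly enough, then for large $n$,
\[
\|R_n^{1/2}Q_m-Q_mR_n^{1/2}\|_2\le2,\qquad\|E_n-Q_mE_nQ_m\|_2\le1 .
\]
Put $\Gamma_n=R_n^{1/2}Q_mB_nQ_mR_n^{1/2}$. Multiplying \eqref{eq:star} by $Q_m$ on both sides, we obtain
\[
\|E_n-\Gamma_n\|_2\le1+C+4C\|R_n\|^{1/2}.
\]
Moreover, $\Gamma_n\to0$ strongly, and $\ip{\Gamma_na_n(x)}{a_n(x)}\le C|Q_mh(x)|^2\to0$ for every $x$. So Theorem~\ref{thm:suff} applies to every $\mu$ and $h$.

\emph{Step 2: \textup{(b)} implies that $E_n\to0$ strongly.}
Write $W=R^{1/2}\xi$ with $\xi$ white noise. For $u\ne0$, take the uniform prior on $\{0,R^{1/2}u\}$. On the event $X=0$, the regularized and the true log odds are
\[
\ip\xi{U_n^*U_nu}-\frac12|U_nu|^2\qquad\text{and}\qquad\ip\xi u-\frac12|u|^2 .
\]
By (b), their difference tends to zero in probability. It is Gaussian, so its variance $|U_n^*U_nu-u|^2$ tends to zero. Lemma~\ref{lem:U} now applies.

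From here on, assume that $E_n\to0$ strongly and that, for every $C$, no decomposition \eqref{eq:star} exists for infinitely many $n$. We construct a prior that violates (b). Choose $\sigma\ge1$ with $T_nRT_n\le\sigma I$ for all $n$. Then
\begin{equation}\label{eq:Tu}
\sup_n|T_nu|<\infty\quad\text{for every }u\in R^{1/2}\HH .
\end{equation}
Fix a unit vector $e\in R^{1/2}\HH$. We will use the function $\varphi(t)=1-(1+t)^{-1}$, which is operator monotone on $(-1,\infty)$.

\emph{Step 3: one scale.}
We claim that for all $\beta,\eta>0$ there are an arbitrarily large $n$, a finite rank $P\ge0$ with range in $e^\perp\cap R^{1/2}\HH$, and a finite rank symmetric $J$, such that
\begin{equation}\label{eq:block}
\begin{gathered}
J\le T_nPT_n\le2I,\qquad JR_n^{1/2}e=0,\\
\Tr P\le\eta,\qquad\|J\|_2\le\eta,\qquad\Tr(E_nJ)\ge\beta .
\end{gathered}
\end{equation}

Given $C$, take a large $n$ for which \eqref{eq:star} fails. The symmetric operators that have a decomposition as in \eqref{eq:star} form a convex set, which is compact in the weak operator topology. By the Hahn--Banach theorem, a functional $S\mapsto\Tr(SJ_0)$, with $J_0$ symmetric and of finite rank, strictly separates $E_n$ from this set. That is,
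\[
\Tr(E_nJ_0)>C\Tr P_0+C\|J_0\|_2,\qquad\text{where }P_0=(R_n^{1/2}J_0R_n^{1/2})_+ .
\]
Scale $J_0$ so that $\Tr(E_nJ_0)=\beta+1$. Then $\Tr P_0$ and $\|J_0\|_2$ are $o(1)$. In this step, $o(1)$ refers to $C\to\infty$ and is uniform in $n$.

We have $J_0\le T_nP_0T_n$. For large $C$, also $\|J_0\|\le1/2$, and then
\[
J_1:=\varphi(J_0)\le A_1:=\varphi(T_nP_0T_n)\le I,\qquad0\le A_1\le T_nP_0T_n,
\]
and $\|J_1-J_0\|_1\le2\|J_0\|_2^2$.

Let $q=R_n^{1/2}e/|R_n^{1/2}e|$, and let $Q$ be the orthogonal projection onto $q^\perp$. Put $J_2=QJ_1Q$ and $P_2=R_n^{1/2}QA_1QR_n^{1/2}$. Then $J_2\le T_nP_2T_n\le I$, $J_2q=0$, $P_2e=0$, and $\|J_2-J_1\|_1\le2\|J_1\|=o(1)$. Also,
\[
(\Tr P_2)^{1/2}\le\|A_1^{1/2}R_n^{1/2}\|_2+|A_1^{1/2}q|\,|R_n^{1/2}q|\le(\Tr P_0)^{1/2}\Bigl(1+\frac{\|R_n\|^{1/2}}{|R_n^{1/2}e|}\Bigr).
\]
This is $o(1)$, since $|R_n^{1/2}e|\to|R^{1/2}e|>0$.

Finally, write $P_2$ as a finite sum $\sum_iu_i\otimes u_i$ with $u_i\in e^\perp$. Since $e\in R^{1/2}\HH$, the subspace $e^\perp\cap R^{1/2}\HH$ is dense in $e^\perp$. Move the $u_i$ slightly into this subspace to obtain $P$, and put $J=J_2+T_n(P-P_2)T_n$. For the given $n$, these changes can be made arbitrarily small in trace norm. Thus $\Tr P=o(1)$ and $\|J-J_0\|_1=o(1)$. Since $\|E_n\|$ is bounded, \eqref{eq:block} holds for large $C$.

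\emph{Step 4: the prior.}
Choose $n_1<n_2<\cdots$ and operators $P_j,J_j$ inductively from \eqref{eq:block}, with $\beta=6j$ and $\eta=\eta_j$, as follows. By \eqref{eq:Tu},
\[
\kappa_j=\sup_n\|T_n(P_1+\dots+P_{j-1})T_n\|
\]
is finite. We require
\[
\eta_j\le2^{-j},\qquad\eta_j\|T_{n_l}\|^2\le2^{-j}\ \text{ for }l<j,\qquad\eta_j(\kappa_j+3+\sigma)\le1 .
\]
Then $P=\sum_jP_j$ is trace class, and $\gamma=\NN(0,P)$ is carried by the hyperplane $\ip xe=0$.

Fix $j$, and write $n=n_j$, $J=J_j$, $A=T_nPT_n$, and $K=\varphi(A)$. The terms of $P$ with index less than, equal to, and greater than $j$ contribute at most $\kappa_j$, $2$, and $1$ to $\|A\|$. Hence $\|A+\sigma I\|\le1/\eta_j$, and
\[
N=\tfrac13(I+A)^{1/2}J(I+A)^{1/2}\quad\text{satisfies}\quad\|N\|_2\le\tfrac13 .
\]
By monotonicity and \eqref{eq:block},
\[
K\ge\varphi(T_nP_jT_n)\ge\tfrac13T_nP_jT_n\ge\tfrac13J .
\]
So $K'=K-J/3$ is positive semidefinite and trace class, and
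\begin{equation}\label{eq:Kprime}
I-K'=(I+A)^{-1/2}(I+N)(I+A)^{-1/2}>0 .
\end{equation}
Put $P_j'=R_n^{1/2}K'(I-K')^{-1}R_n^{1/2}$. This is a trace class covariance with $\varphi(T_nP_j'T_n)=K'$. Since $K'R_n^{1/2}e=0$, we have $P_j'e=0$. Therefore
\[
\gamma'=\sum_j2^{-j}\NN(e,P_j')
\]
is carried by the hyperplane $\ip xe=1$. Our prior is $\mu=(1-t)\gamma+t\gamma'$, with any $t\in(0,1)$.

\emph{Step 5: the regularized posterior chooses the wrong hyperplane.}
Write $c_n[\lambda]$ for the normalizing constant at $Z_n$ computed with a prior $\lambda$. Condition on $\ip Xe=0$, so that $X\sim\gamma$. Then $Z=Z_n$ is centered Gaussian, with covariance
\[
S=I+A-E_n\le A+\sigma I .
\]
With $n=n_j$ and $b=T_ne$, formulas \eqref{eq:gauss} and \eqref{eq:Kprime} give
\[
\log\frac{c_n[\NN(e,P_j')]}{c_n[\gamma]}=\frac12\log\det(I+N)-\frac16\ip{JZ}Z+\ip Z{(I-K')b}-\frac12\ip{(I-K')b}b .
\]
Since $\EE\ip{JZ}Z=3\Tr N-\Tr(E_nJ)$, the first two terms together have mean
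\[
\frac12\bigl(\log\det(I+N)-\Tr N\bigr)+\frac16\Tr(E_nJ)\ge j-\frac1{18}.
\]
The variance of $\ip{JZ}Z$ is at most $2\|S\|^2\|J\|_2^2\le2$. The third term is centered. By \eqref{eq:Kprime} and $S\le\sigma(I+A)$, its variance is at most $\sigma\|I+N\|^2|b|^2$. The last term is at least $-|b|^2/2$, and $|b|$ is bounded by \eqref{eq:Tu}.

So the logarithm is at least $j$ minus a variable that is bounded in probability. The weight $2^{-j}$ costs only $j\log 2$. Thus
\begin{equation}\label{eq:blowup}
c_{n_j}[\gamma']/c_{n_j}[\gamma]\to\infty\quad\text{in probability when }X\sim\gamma .
\end{equation}
Let $f(x)=\min\{1,|\ip xe|\}$. On the event $\ip Xe=0$, \eqref{eq:blowup} shows that $\mu^a_{n_j}(f)\to1$ in probability, as far as it is defined. But an event has a.s.\ positive conditional probability where it occurs. So $\mu^a(f)=1-\PP(\ip Xe=0\,|\,Y)<1$ a.s.\ on that event, and (b) fails.
\end{proof}

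Condition \eqref{eq:star} rules out the regularizations that approximate $R$ most closely.

\begin{corollary}\label{cor:norm}
If $R$ has no positive lower bound, then every consistent sequence satisfies
\[
\liminf_n\|R_n-R\|>0 .
\]
In particular, $R+\varepsilon_nI$ with $\varepsilon_n\downarrow0$ is consistent if and only if $R>0$, and the same is true of $\max(R,\varepsilon_n)$. On the other hand, $R_n=R+1_{[0,1/n)}(R)$ is consistent for every injective $R\geq0$.
\end{corollary}

\begin{proof}
Suppose that $R$ has no positive lower bound. Since it is injective, there are orthonormal vectors $u_i$ with $Ru_i\to0$. Fix an $n$ for which \eqref{eq:star} holds, and put $N=R_nB_nR_n\ge0$ and $\varepsilon=\|R_n-R\|$.

The operator $R_n-R-N$ is compact, so $|R_nu_i-Nu_i|\to0$. For the same reason, the essential spectrum of $N$ lies in $[0,\varepsilon]$, so $(N^2-\varepsilon N)_+$ is compact. Consequently, as $i\to\infty$,
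\[
\ip{Nu_i}{u_i}\le C|R_nu_i|^2=C|Nu_i|^2+o(1)\le C\varepsilon\ip{Nu_i}{u_i}+o(1).
\]
The left-hand side equals $\ip{R_nu_i}{u_i}+o(1)$, which stays away from zero. Hence $\varepsilon\ge1/C$.

Conversely, if $R_n\ge R$, then \eqref{eq:star} holds with $\Delta_n=0$ whenever the operators $B_n=R_n^{-1}(R_n-R)R_n^{-1}$ are uniformly bounded. Their norms are at most $\|R^{-1}\|$ if $R>0$, and at most $1$ for $R_n=R+1_{[0,1/n)}(R)$. The latter operators are at least $I/n$, and they converge to $R$ strongly because $R$ is injective.
\end{proof}

In \cite{KM}, the data for which Bayes' formula fails are shown to be dense. Regularization repairs the formula for all data, but it leaves a dense set of bad priors.

\begin{corollary}\label{cor:dense}
Suppose that $R_n\ge R$, the sequence $\{R_n\}$ is not consistent, and the whole state is observed. Then the priors for which \eqref{eq:conv} fails for some bounded continuous $f$ are dense in total variation among all probability measures on $\HH$.
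\end{corollary}

\begin{proof}
Take $e$, $\gamma=\NN(0,P)$, $\gamma'$, and $n_j$ from the proof of Theorem~\ref{thm:main}. Given a prior $\mu_0$ and $t\in(0,1)$, choose $s\notin\{0,1\}$ such that the hyperplane $L=\{x:\ip xe=s\}$ is $\mu_0$-null. With $\gamma_s=\NN(se,P)$, put
\[
\lambda=(1-t)\mu_0+\tfrac t2\gamma',\qquad\mu_1=\lambda+\tfrac t2\gamma,\qquad\mu_2=\lambda+\tfrac t4(\gamma+\gamma_s).
\]
Both priors are within $t$ of $\mu_0$.

Consider data generated with $X\sim\gamma$. Their law is absolutely continuous with respect to the law of the data under either prior. By \eqref{eq:gauss} and \eqref{eq:Tu}, $\log(c_n[\gamma_s]/c_n[\gamma])$ has bounded mean and variance. By \eqref{eq:blowup}, $\lambda$ therefore dominates both normalizing constants along $n_j$. So the total variation distance between the two regularized posteriors tends to zero in probability along $n_j$.

If \eqref{eq:conv} held for both priors and all bounded continuous $f$, the two true posteriors would then coincide a.s.\ for such data. However, the first gives $L$ mass zero. The second gives $L$ positive mass a.s.\ for data generated from $\gamma_s$. It does so for data generated from $\gamma$ too, because $se\in R^{1/2}\HH$ makes these two laws of the data equivalent. Hence convergence fails for $\mu_1$ or for $\mu_2$.
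\end{proof}

\begin{remark}
If $Re_i=r_ie_i$ and $R_ne_i=r_{ni}e_i$, then taking diagonal parts shows that condition (c) is equivalent to
\[
\limsup_n\sum_i\operatorname{dist}\Bigl(1-\frac{r_i}{r_{ni}},\,[0,Cr_{ni}]\Bigr)^2<\infty\quad\text{for some }C .
\]
Overestimating the data error is thus safer than underestimating it. For white noise, $(1+\varepsilon_n)I$ is consistent and $(1-\varepsilon_n)I$ is not, however fast $\varepsilon_n\downarrow0$. Note that Theorem~\ref{thm:main} concerns convergence in probability for data drawn from the model. We do not characterize almost sure convergence.
\end{remark}

\begin{remark}\label{rem:balls}
Let $R$ be trace class, let $\nu$ be the law of $Y$, and let $g(Y)=\mu^a(f)$. Integrating out $W$ shows that the posterior expectation computed with $R+\varepsilon I$ at the data $y$ is
\[
\frac{\int g(z)\,e^{-|y-z|^2/(2\varepsilon)}\,\nu(dz)}{\int e^{-|y-z|^2/(2\varepsilon)}\,\nu(dz)} .
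\]
This is a mixture of averages of $g$ over balls centered at $y$. Preiss \cite{Preiss} found a Gaussian measure for which ball averages need not converge to the function, and Ti\v ser \cite{Tiser} proved convergence when the eigenvalues decay fast enough. A spectral criterion was recently given in \cite{LDT}, where necessity is proved through Gaussian averages of the above form.

These results fix a Gaussian measure and allow an arbitrary Borel function. Here $\nu$ varies with the prior, while $g$ must be a posterior expectation under the given noise. Theorem~\ref{thm:main} also covers cylindrical errors and all strongly convergent approximations of $R$, and it identifies those that succeed for every prior.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Agapiou} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart, \emph{Importance sampling: intrinsic dimension and computational cost}, Statist. Sci. \textbf{32} (2017), 405--431.

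\bibitem{Bogachev} V.~I. Bogachev, \emph{Gaussian measures}, American Mathematical Society, Providence, 1998.

\bibitem{DW} L.~P. Devroye and T.~J. Wagner, \emph{Distribution-free consistency results in nonparametric discrimination and regression function estimation}, Ann. Statist. \textbf{8} (1980), 231--239.

\bibitem{FP} P.~Fearnhead and D.~Prangle, \emph{Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation}, J. R. Stat. Soc. Ser. B \textbf{74} (2012), 419--474.

\bibitem{KM} I.~Kasanick\'y and J.~Mandel, \emph{On well-posedness of Bayesian data assimilation and inverse problems in Hilbert space}, arXiv preprint, January 2017.

\bibitem{Kato} T.~Kato, \emph{Perturbation theory for linear operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{LDT} \emph{The Lebesgue differentiation theorem in infinite dimensions}, arXiv:2612.15441, 2026.

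\bibitem{Mandelbaum} A.~Mandelbaum, \emph{Linear estimators and measurable linear transformations on a Hilbert space}, Z. Wahrsch. Verw. Gebiete \textbf{65} (1984), 385--397.

\bibitem{Preiss} D.~Preiss, \emph{Gaussian measures and the density theorem}, Comment. Math. Univ. Carolin. \textbf{22} (1981), 181--193.

\bibitem{Shamov} A.~Shamov, \emph{On Gaussian multiplicative chaos}, J. Funct. Anal. \textbf{270} (2016), 3224--3261.

\bibitem{SS} C.~Spiegelman and J.~Sacks, \emph{Consistent window estimation in nonparametric regression}, Ann. Statist. \textbf{8} (1980), 240--246.

\bibitem{Sprungk} B.~Sprungk, \emph{On the local Lipschitz stability of Bayesian inverse problems}, Inverse Problems \textbf{36} (2020), 055015.

\bibitem{Stuart} A.~M. Stuart, \emph{Inverse problems: a Bayesian perspective}, Acta Numer. \textbf{19} (2010), 451--559.

\bibitem{Tabeart} J.~M. Tabeart, S.~L. Dance, A.~S. Lawless, N.~K. Nichols, and J.~A. Waller, \emph{Improving the condition number of estimated covariance matrices}, Tellus A \textbf{72} (2020), 1--19.

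\bibitem{Tiser} J.~Ti\v ser, \emph{Differentiation theorem for Gaussian measures on Hilbert space}, Trans. Amer. Math. Soc. \textbf{308} (1988), 655--666.

\bibitem{Wilkinson} R.~D. Wilkinson, \emph{Approximate Bayesian computation (ABC) gives exact results under the assumption of model error}, Stat. Appl. Genet. Mol. Biol. \textbf{12} (2013), 129--141.

\end{thebibliography}
\end{document}
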